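\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\VC}{VC}
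\DeclareMathOperator{\VCL}{VCL}

\title{\bfseries The Exchange Rate Between Unlabeled and Labeled Data\\
in Distribution-Dependent Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a class of finite positive VCL dimension, optimal learning curves decay like $c/n$. \citet{BHMST} showed that unlabeled data changes the constant $c$ by at most a universal factor. We ask exactly how many labels a given amount of unlabeled data can replace.

We prove that adding $\lambda n$ unlabeled examples to $n$ labeled ones divides the optimal constant by at most
\[
  G(\lambda)=\inf_{p>0}\frac{e^{p}-e^{-\lambda p}}{p},
\]
and that one sequence of VC classes approaches this factor for all $\lambda$ simultaneously. We have $G(\lambda)=1+\lambda$ precisely when $\lambda\le1$, and $G(\lambda)\to e$. Thus, with no assumption relating the marginal to the labels, the first $n$ unlabeled examples can be worth as much as labeled ones, later ones cannot, and the largest total gain is a factor of $e$.

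The same law holds for PAC minimax constants, which shows that a known factor-$e$ bound on the value of knowing the marginal is optimal. We also prove that for every class, $\lambda n$ unlabeled examples come within a factor $1+1/(2\lambda)$ of knowing the marginal, and that the constant for thresholds is exactly $(1+\lambda)/(1+2\lambda)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Labels are usually the expensive part of a data set, so it is natural to ask how far unlabeled examples can stand in for them. For realizable classification over arbitrary distributions, the accepted answer is that they hardly can. The classic lower bound of order $\VC(\cH)/n$ uses a marginal that may be announced to the learner, and a supervised learner already matches it.

\citet{BHMST} carried this answer over to individual learning curves. Following \citet{AL98}, they studied the best constant $c$ for which every learner has error at least $c/n$ infinitely often on some fixed distribution. They showed that it is of the order of a combinatorial parameter, the VCL dimension. Their hard marginal is chosen before the learner, and from this they concluded that unlabeled data does not help. They closed by noting the tension between this conclusion and practice.

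Their conclusion holds up to a gap factor, for which they give the value $800$. Yet a fine-grained theory is concerned with the constant. Halving $c$ halves the number of labels needed, and even labeling an unlabeled sample of size $100n$ for free would be invisible at that resolution. This suggests the following question.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{question}[Exchange Rate]\label{q:main}
A learner receives $\lambda n$ unlabeled examples along with its $n$ labeled ones. Over all hypothesis classes, what is the largest factor by which this can reduce the optimal constant of the learning curve?
\end{question}
\end{minipage}}
\end{center}

The factor is at most $1+\lambda$, since a supervised learner can erase labels. We show that this trivial bound is the truth up to $\lambda=1$ and no further, and we determine the answer for every $\lambda$. It is
\begin{equation}\label{eq:G}
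  G(\lambda)=\inf_{p>0}\frac{e^{p}-e^{-\lambda p}}{p}\quad(0\le\lambda<\infty),
  \qquad G(\infty)=e .
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Unlabeled examples per label & $0$ & $1/2$ & $1$ & $2$ & $3$ & $5$ & $\infty$\\
\midrule
Largest gain over all classes & $1$ & $1.5$ & $2$ & $2.52$ & $2.66$ & $2.71$ & $e$\\
Gain for thresholds & $1$ & $1.33$ & $1.5$ & $1.67$ & $1.75$ & $1.83$ & $2$\\
\bottomrule
\end{tabular}
\caption{The factor by which unlabeled data reduces the optimal constant (rounded).}
\end{table}

\subsection{Main Results}

Let $c_\lambda(\cH)$ be the optimal constant with $\lambda n$ unlabeled examples, and let $c_\infty(\cH)$ be the optimal constant when the marginal is known (Definition~\ref{def:constants}).

\begin{enumerate}
\item Every class satisfies $c_0\le G(\lambda)\,c_\lambda$ for all $\lambda\in[0,\infty]$. There are VC classes $\cH_d$ with
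\[
  c_\lambda(\cH_d)=\frac{d}{G(\lambda)}+O(d^{2/3})
\]
uniformly in $\lambda\in[0,\infty]$. This answers Question~\ref{q:main} (Theorem~\ref{thm:main}).

\item Every class satisfies $c_\infty\le c_\lambda\le(1+\frac1{2\lambda})\,c_\infty$ (Theorem~\ref{thm:marginal}).

\item For thresholds on the line, $c_\lambda=(1+\lambda)/(1+2\lambda)$. Hence the coefficient $\frac12$ in the previous item is optimal (Theorem~\ref{thm:thresholds}).

\item The exchange rate $G$ is also exact in the PAC setting, where the hard distribution may change with $n$ (Theorem~\ref{thm:pac}).
\end{enumerate}

\subsection{Benefits of the Exact Exchange Rate}

\begin{itemize}
\item {\bfseries A sharp bound for learning curves.} The bound of $800$ on $c_0/c_\infty$ becomes $e$, and no smaller number works.

\item {\bfseries Gains without compatibility assumptions.} The classes $\cH_d$ are learned over all realizable distributions. Even so, as $d$ grows, $n$ labeled and $n$ unlabeled examples give the same guarantee as $2n$ labeled examples.

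\item {\bfseries Optimality of a PAC bound.} \citet{ADDST25} proved that a supervised learner can reach worst-case expected error $\eps$ with as many examples as a learner that knows the marginal needs for error $\eps/e$. Our classes show that, for measurable learners, this $e$ cannot be lowered even in binary classification.

\item {\bfseries The meaning of a fixed hard marginal.} The best lower bound obtainable from a marginal chosen before the learner is exactly $\lim_{\lambda\to\infty}c_\lambda$. In particular, such lower bounds can miss the constant of \citeauthor{AL98} by a factor arbitrarily close to $e$, and never by more.
\end{itemize}

\subsection{Related Works}

\paragraph{Universal Learning.}
Strong minimax lower bounds were studied by \citet{AL98}. The general theory is due to \citet{BHMvHY}, from whom we take measurable Gale--Stewart strategies and the idea of running a strategy on many small batches. Our proof for known marginals adapts the indifferent trees of \citet{BHMST}. Our locked states are a statistical version of the locking sequences of \citet{BB75}.

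\paragraph{The Value of Unlabeled Data.}
\citet{BLP08} showed that for basic classes on the line with smooth marginals, knowing the marginal saves at most a constant factor, such as $2$. Minimax rates with unlabeled data are studied by \citet{TL16} and \citet{GBBGTU19}. The unbounded gaps of \citet{DSS13} and \citet{GPS19} concern particular marginals or families of marginals, whereas both sides of our comparison range over all of them. The closest result to ours is the factor-$e$ upper bound of \citet{ADDST25}, which concerns the PAC setting with $\lambda=\infty$. We know of no earlier example matching it, and of no earlier determination of the trade-off for finite $\lambda$.

\paragraph{Transductive Learning.}
The one-inclusion algorithm has expected error at most $\VC(\cH)/(n+1)$ \citep{HLW94}. Running a learner on a resample of the data, which misses a given point with probability about $1/e$, is a familiar link between the transductive and i.i.d.\ models \citep{DS14}. Claim~\ref{claim:simulation} refines this device by varying the resampling rate and paying only for the points that are drawn. The pool problem in Section~\ref{sec:marginal} is a variant of the leave-most-out problem, which \citet{DP26} use with quadratically many unlabeled examples to compete with certifiable per-marginal error rates.

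\section{Preliminaries}

\begin{notation}
We write $[m]=\{1,\dots,m\}$ and $\cZ=\cX\times\{0,1\}$. For a nonempty finite sequence $T$, $\Unif(T)$ is the law of an entry at a uniformly random position. For a vector $y$ and an index set $J$, $y_J$ is the restriction of $y$ to $J$. For a sequence $\bt$, we write $\bt_{<k}=(\theta_1,\dots,\theta_{k-1})$.
\end{notation}

\subsection{Classes and Learners}

We adopt the measurability conventions of \citet{BHMvHY}. The domain $\cX$ is a nonempty Polish space. A \emph{class} is a nonempty family $\cH=\{h(\omega,\cdot):\omega\in\Omega\}$, where $\Omega$ is Polish and $h:\Omega\times\cX\to\{0,1\}$ is Borel. ``Measurable'' means universally measurable. This property is preserved by composition and by integrating out a variable.

A collection of labeled examples is \emph{consistent} if each of its finite subsets agrees with some $h\in\cH$. A distribution $\cD$ on $\cZ$ is \emph{realizable} if $\inf_{h\in\cH}\PP_{(x,y)\sim\cD}(h(x)\ne y)=0$. Its marginal on $\cX$ is $\cD_\cX$. We use two immediate facts throughout. An i.i.d.\ sequence from a realizable distribution is almost surely consistent, and a distribution concentrated on a countable consistent set is realizable.

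\begin{definition}
For $0\le\lambda<\infty$, a \emph{$\lambda$-learner} $A$ is a sequence of measurable maps $A_n:\cZ^n\times\cX^{\lfloor\lambda n\rfloor}\times\cX\to[0,1]$. Its \emph{learning curve} on $\cD$ is
\[
  R_n(A,\cD)=\E\,|A_n(S,U,X)-Y|,
\]
where $S\sim\cD^n$, $U\sim\cD_\cX^{\lfloor\lambda n\rfloor}$ and $(X,Y)\sim\cD$ are independent.
\end{definition}

The output is the probability of predicting $1$, so $R_n$ is the expected $0$-$1$ loss of a randomized algorithm. When we describe a learner with internal randomness, we mean its average output. Our learners output $0$ whenever they have too few examples to follow their instructions.

\subsection{Learning Constants}

\begin{definition}\label{def:constants}
With $\cD$ ranging over realizable distributions and $A$ over $\lambda$-learners, let
\[
  c_\lambda(\cH)=\inf_A\sup_{\cD}\limsup_{n\to\infty}nR_n(A,\cD),
  \qquad
  \bar c_\lambda(\cH)=\inf_A\limsup_{n\to\infty}\sup_{\cD}nR_n(A,\cD).
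\]
With $\mu$ ranging over distributions on $\cX$ and $A$ over $0$-learners, let
\[
  c_\infty(\cH)=\sup_\mu\inf_A\sup_{\cD:\,\cD_\cX=\mu}\limsup_{n\to\infty}nR_n(A,\cD).
\]
\end{definition}

Clearly $c_\lambda\le\bar c_\lambda$. Also $c_\lambda$ is nonincreasing on $[0,\infty]$, because a learner can discard unlabeled examples, or generate them if it knows $\mu$. The strong minimax constant of \citeauthor{AL98} is $c_0$. In this notation, \citet{BHMST} show that $\alpha\VCL(\cH)\le c_\infty\le c_0\le\beta\VCL(\cH)$ for universal $\alpha,\beta>0$ when the VCL dimension is finite. Our proofs do not rely on this.

\begin{claim}\label{claim:G}
We have $G(\lambda)=1+\lambda$ for $\lambda\le1$, and $G(\lambda)<\min\{1+\lambda,e\}$ for $1<\lambda<\infty$. Moreover, $G(\lambda)\to e$ as $\lambda\to\infty$.
\end{claim}

\begin{proof}
The quotient in \eqref{eq:G} equals $\int_{-\lambda}^1e^{pt}\,dt$. This is convex in $p$, with value $1+\lambda$ and derivative $(1-\lambda^2)/2$ at $p=0$, and it is less than $e$ at $p=1$. For the limit, let $\lambda\ge1$. If $p\ge\lambda^{-1/2}$, the quotient is at least $(1-e^{-\sqrt\lambda})e^p/p\ge(1-e^{-\sqrt\lambda})e$. Otherwise it is at least $\int_{-\sqrt\lambda}^0e^{pt}\,dt\ge\sqrt\lambda/e$.
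\end{proof}

\subsection{Gale--Stewart Games}

\begin{theorem}[{\citealp[Theorem B.1]{BHMvHY}}]\label{thm:GS}
Consider an infinite game of perfect information in which, in each round, an adversary moves in a Polish space and then a learner moves in a countable set. Suppose that the set of plays won by the learner is coanalytic, and that each such play has a finite prefix all of whose continuations are won by the learner. Then either the adversary has a winning strategy, or the learner has a measurable winning strategy.
\end{theorem}

\section{Technical Overview}

We begin with the answer to Question~\ref{q:main}.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item For every class $\cH$ and every $\lambda\in[0,\infty]$, we have $c_0(\cH)\le G(\lambda)\,c_\lambda(\cH)$.
\item For every integer $d>64$ there is a class $\cH_d$ with $\VC(\cH_d)\le d$ such that, for all $\lambda\in[0,\infty]$,
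\[
  \frac{d-4d^{2/3}}{G(\lambda)}\le c_\lambda(\cH_d)\le\frac{d}{G(\lambda)}+2\sqrt d+3 .
\]
\end{enumerate}
Consequently, the supremum of $c_0/c_\lambda$ over classes with $0<c_0<\infty$ equals $G(\lambda)$.
\end{theorem}

\begin{proof}[Proof idea]
For the upper bound, imagine a pool of $m$ i.i.d.\ examples, one of which is the test point. Run a $\lambda$-learner on $pm$ labeled and $\lambda pm$ unlabeled draws from the pool. Only about $m(1-e^{-(1+\lambda)p})$ members are ever drawn, so that many labeled examples suffice to simulate the run. The test point avoids the labeled draws with probability about $e^{-p}$. Together these give the quotient in \eqref{eq:G}. The obstacle is that the pool changes with $m$, while the learner's guarantee applies only to a fixed distribution. We therefore keep a mixture of the pools on which it has failed so far. Infinitely many failures would produce one fixed bad distribution, so the failures must stop.

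For the lower bound, we take the graphs of the codewords of a real Reed--Solomon code of dimension $d$, and perturb the code generically. Fewer than $d$ points of a codeword do not determine any further point, and this forces supervised error about $d/n$. However, the perturbation removes all unnecessary coincidences between codewords. In any finite set of points, each codeword can then be given private ownership of all but $d$ of its points, \emph{without looking at labels}. Essentially only the $d$ exceptional points cause errors, and each contributes at most $1/G(\lambda)$ to the constant.
\end{proof}

The case $\lambda=\infty$ of the upper bound needs a different argument, since a learner that knows the marginal sees all future pools in advance. It follows from the next result.

\begin{theorem}\label{thm:marginal}
For every class and every $0<\lambda<\infty$,
\[
  c_\infty\le c_\lambda\le\frac{c_\infty}{\lambda\ln(1+1/\lambda)}\le\Bigl(1+\frac1{2\lambda}\Bigr)c_\infty .
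\]
\end{theorem}

\begin{proof}[Proof idea]
An adversary repeatedly presents finite pools that are hard to label from a random fraction of their labels. If it can continue forever, we obtain an indifferent tree, and from it a single hard marginal. If it cannot, the opposing strategy gives a $\lambda$-learner.
\end{proof}

For thresholds we can compute the whole function $\lambda\mapsto c_\lambda$.

\begin{theorem}\label{thm:thresholds}
For the class $\{x\mapsto\mathbf 1(x\ge t):t\in\R\}$ on $\R$, we have $c_\lambda=(1+\lambda)/(1+2\lambda)$ for all $0\le\lambda<\infty$, and $c_\infty=1/2$.
\end{theorem}

\begin{proof}[Proof idea]
By Ramsey's theorem, on a suitable pool the learner uses only the order of its input points. It then cannot beat the nearest labeled neighbor, with distance measured in ranks.
\end{proof}

Finally, the proof of Theorem~\ref{thm:main} also gives its PAC counterpart.

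\begin{theorem}\label{thm:pac}
Let $0\le\lambda<\infty$. Every class satisfies $\bar c_0\le G(\lambda)\,\bar c_\lambda$, and the bounds in Theorem~\ref{thm:main}(2) hold for $\bar c_\lambda(\cH_d)$.
\end{theorem}

A learner that knows the marginal can simulate any $\lambda$-learner. Taking $\lambda$ and $d$ large therefore shows that the factor $e$ of \citet{ADDST25} is optimal.

\begin{remark}
The domain of $\cH_d$ is uncountable, and the lower bound on $c_0(\cH_d)$ uses the measurability of the learner. The hard distributions in that bound are labeled exactly by members of $\cH_d$.
\end{remark}

\section{Proof of the Exchange Rate}

\subsection{Upper Bound}

\subsubsection{Locked States}

\begin{definition}
A \emph{state} is a finite, possibly empty, sequence $\sigma=(T_1,\dots,T_k)$ of nonempty finite sequences of labeled examples. A \emph{test} is a measurable relation ``$T$ refutes $\sigma$''. It is \emph{terminating} if there is no infinite sequence $T_1,T_2,\dots$ with consistent union in which every $T_k$ refutes $(T_1,\dots,T_{k-1})$. A state $\sigma$ is \emph{locked for $\cD$} if, for every $m$, a sample $T\sim\cD^m$ refutes $\sigma$ with probability zero.
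\end{definition}

A learner cannot recognize a locked state. The next lemma shows that this costs nothing in the leading constant.

\begin{lemma}\label{lem:lock}
Fix a terminating test and $\lambda,c\in[0,\infty)$. For each state $\sigma$ let $B^\sigma$ be a $\lambda$-learner, jointly measurable in $\sigma$ and its input. Suppose that $\limsup_n nR_n(B^\sigma,\cD)\le c$ whenever $\cD$ is realizable and $\sigma$ is locked for $\cD$. Then $c_\lambda\le c$.
\end{lemma}

\begin{proof}
Let $\cD$ be realizable. Cut an i.i.d.\ stream from $\cD$ into consecutive blocks of lengths $1;1,2;1,2,3;\dots$. Start from the empty state, and append each block that refutes the current state. Let $\sigma_t$ be the state after processing the blocks contained in the first $t$ examples. Since the test is terminating, $\sigma_t$ is almost surely eventually equal to some state $\sigma_\infty$.

Condition on the first $j$ blocks. If the current state is not locked, then infinitely many independent later blocks each refute it with the same positive probability, so it almost surely changes. A union over $j$ shows that $\sigma_\infty$ is almost surely locked.

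Fix $\eps\in(0,1/4)$. Given $n$, put $t=\lfloor n^{1/3}\rfloor$, $n'=n-t^2$ and $b=\lfloor\eps t\rfloor$. Our learner computes $t$ independent copies of $\sigma_t$ from $t^2$ labeled examples. For each copy $\sigma$ it runs $B^\sigma_{n'}$ on the remaining labeled examples and on $\lfloor\lambda n'\rfloor$ unlabeled ones, obtaining predictions $a_1,\dots,a_t$. It discards the $b$ largest and the $b$ smallest of them, and outputs the mean $a$ of the rest.

Call $\sigma$ \emph{bad} if $n'R_{n'}(B^\sigma,\cD)>c+\eps$. Almost surely, for all large $n$, the state $\sigma_t$ equals $\sigma_\infty$ and is not bad. Hence $\PP(\sigma_t\text{ is bad})\le\eps/2$ for large $n$. By Hoeffding's inequality, at most $b$ copies are bad, except with probability $e^{-\eps^2t/2}$.

Since $Y\in\{0,1\}$, the loss $|a-Y|$ is the trimmed mean of the losses $|a_i-Y|$. So if at most $b$ copies are bad, then
\[
  |a-Y|\le\frac1{t-2b}\sum_{i\text{ not bad}}|a_i-Y| .
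\]
The copies are independent of the remaining data. For large $n$ the expected loss is therefore at most
\[
  \frac{c+\eps}{(1-2\eps)\,n'}+e^{-\eps^2t/2}.
\]
The learner does not depend on $\cD$, so $c_\lambda\le(c+\eps)/(1-2\eps)$. Let $\eps\to0$.
\end{proof}

\subsubsection{Finitely Many Unlabeled Examples}\label{sec:finite}

Fix $\lambda<\infty$, a $\lambda$-learner $A$, and numbers $p,c>0$. Put $\kappa=1-e^{-(1+\lambda)p}$.

Let $Q$ be a finitely supported measure on $\cZ$ of total mass $1-r$, where $0<r\le1$. For a pool size $m$, put $n=\lceil pm/r\rceil$. A \emph{plan} consists of $n$ labeled draws and $\lfloor\lambda n\rfloor$ unlabeled draws, all independent. Each draw is either an atom $z$ of $Q$, with probability $Q(z)$, or a \emph{slot} $j\in[m]$, with probability $r/m$. Filling the slots with the entries of $T\in\cZ^m$ turns a plan into a training set for $A_n$ from the distribution $Q+r\Unif(T)$.

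\begin{claim}\label{claim:simulation}
For each $\eps\in(0,1)$ there is a $0$-learner $B^Q$, measurable in the atoms and weights of $Q$, with the following property. If
\begin{equation}\label{eq:pool}
  \E_{T\sim\cD^m}\bigl[nR_n(A,Q+r\Unif(T))\bigr]\le c\qquad\text{for all }m\ge m_0,
\end{equation}
then as $N\to\infty$,
\[
  N R_N(B^Q,\cD)\le\frac{c}{1-\eps}\cdot\frac{e^p-e^{-\lambda p}}{p}+o(1).
\]
For fixed $Q$ and $m_0$, the $o(1)$ term does not depend on $\cD$.
\end{claim}

\begin{proof}
Given $N$ labeled examples, put $m=\lfloor(1-\eps)N/\kappa\rfloor$. Let $\cE$ be the event that no labeled draw of the plan is slot $1$. Then $\PP(\cE)=(1-r/m)^n\to e^{-p}$.

The learner $B^Q$ samples a plan conditioned on $\cE$. It places the test point in slot $1$, whose label is not needed. It fills each other slot that was drawn with a separate training example, and outputs the prediction of $A_n$ on the test point.

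Let $W$ be the number of training examples this requires. Given $\cE$, the draws are still independent, changing one of them changes $W$ by at most $1$, and
\[
  \E[W\mid\cE]=(m-1)\Bigl(1-\bigl(1-\tfrac r{m-r}\bigr)^n\bigl(1-\tfrac rm\bigr)^{\lfloor\lambda n\rfloor}\Bigr)=(1-\eps+o(1))N .
\]
There are $O(N)$ draws, so McDiarmid's inequality gives $\PP(W>N\mid\cE)=e^{-\Omega(N)}$.

Now fill an unconditioned plan with an independent $T\sim\cD^m$, and let $\ell_j$ be the loss of $A_n$ on entry $j$ of $T$. By symmetry and \eqref{eq:pool},
\[
  \frac cn\ge\frac rm\sum_{j=1}^m\E\ell_j=r\,\E\ell_1\ge r\,\PP(\cE)\,\E[\ell_1\mid\cE].
\]
Unless $W>N$, the learner $B^Q$ reproduces this experiment conditioned on $\cE$. As $nr\ge pm$,
\[
  R_N(B^Q,\cD)\le\frac{c}{pm\,\PP(\cE)}+e^{-\Omega(N)} .
\]
The claim follows from $N/m\to\kappa/(1-\eps)$ and $\kappa e^p=e^p-e^{-\lambda p}$.
\end{proof}

We next define a test whose locked states satisfy \eqref{eq:pool}. For $\sigma=(T_1,\dots,T_k)$, set $r_0=1$ and
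\[
  n_j=\Bigl\lceil\frac{p|T_j|}{r_{j-1}}\Bigr\rceil,\qquad
  r_j=\frac{r_{j-1}}{2n_j^2},\qquad
  Q_\sigma=\sum_{j=1}^k(r_{j-1}-r_j)\Unif(T_j).
\]
The measure $Q_\sigma$ has mass $1-r_k$. Say that $T$ refutes $\sigma$ if
\begin{equation}\label{eq:test}
  nR_n\bigl(A,Q_\sigma+r_k\Unif(T)\bigr)>c,\qquad\text{where }n=\lceil p|T|/r_k\rceil .
\end{equation}

\begin{claim}\label{claim:terminates}
If $\limsup_n nR_n(A,\cD)<c$ for every realizable $\cD$, then the test \eqref{eq:test} is terminating.
\end{claim}

\begin{proof}
Suppose that $T_1,T_2,\dots$ is a consistent sequence of successive refutations. Since $r_k\le2^{-k}$, the measure $\cD^*=\sum_{j\ge1}(r_{j-1}-r_j)\Unif(T_j)$ is a realizable probability distribution. It is within total variation distance $r_k$ of the distribution appearing in the $k$-th refutation. The quantity $R_{n_k}$ involves at most $(2+\lambda)n_k$ draws, so
\[
  n_kR_{n_k}(A,\cD^*)\ge c-(2+\lambda)n_k^2r_k\ge c-(2+\lambda)2^{-k}.
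\]
As $n_k\ge p2^{k-1}\to\infty$, this contradicts the assumption on $A$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $\lambda<\infty$, every class satisfies $c_0\le G(\lambda)c_\lambda$ and $\bar c_0\le G(\lambda)\bar c_\lambda$.
\end{lemma}

\begin{proof}
Let $c>c_\lambda$, and choose $A$ as in Claim~\ref{claim:terminates}. If $\sigma$ is locked for $\cD$, then \eqref{eq:pool} holds with $Q=Q_\sigma$. Lemma~\ref{lem:lock}, applied to the $0$-learners $B^{Q_\sigma}$, gives
\[
  c_0\le\frac{c}{1-\eps}\cdot\frac{e^p-e^{-\lambda p}}p .
\]
Take the infimum over $\eps$, $p$ and $c$.

If $c>\bar c_\lambda$, then some $A$ satisfies \eqref{eq:pool} with $Q=0$ and a single $m_0$ for all realizable $\cD$, because $\Unif(T)$ is almost surely realizable. Claim~\ref{claim:simulation} then gives the same bound on $\bar c_0$.
\end{proof}

\subsubsection{A Known Marginal}\label{sec:marginal}

In this subsection fix $0<\lambda<\infty$, and put $q=1/(1+\lambda)$ and $p=\ln(1+1/\lambda)$. Thus $1-e^{-p}=q$.

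\begin{definition}
Let $J\subseteq[m]$ contain each index independently with probability $q$. The \emph{value} of a nonempty set $F\subseteq\{0,1\}^m$ is
\[
  \val(F)=\min_g\max_{y\in F}\E\sum_{j\notin J}|g(J,y_J,j)-y_j|,
\]
where $g$ ranges over $[0,1]$-valued functions. Fix a minimizer $g_F$. For $F=\varnothing$ set $\val(F)=0$ and $g_F=0$.
\end{definition}

\begin{definition}
In each round of the \emph{pool game} with parameter $v>0$, the adversary chooses $m\ge1$, a tuple $\bx\in\cX^m$ and a set $F\subseteq\{0,1\}^m$ with $\val(F)>v$. The learner answers with a labeling $y\in F$ of $\bx$. The learner wins if the accumulated labeled examples ever become inconsistent.
\end{definition}

Legal moves exist, since the full cube has value $m(1-q)/2$. We encode the learner's answer as an integer modulo $|F|$. Consistency after any given round is an analytic condition, so the learner's winning set is coanalytic and Theorem~\ref{thm:GS} applies.

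\begin{claim}\label{claim:learnerwins}
If the learner has a winning strategy in the pool game, then $c_\lambda\le v/\lambda$.
\end{claim}

\begin{proof}
By Theorem~\ref{thm:GS} there is a measurable winning strategy $\tau$. We define a test, and attach a game position to each state, by recursion. The empty state has the initial position. A sequence $T=(\bx,y)$ refutes $\sigma$ if, at the position of $\sigma$, the strategy $\tau$ answers some legal move $(\bx,F)$ by $y$. In that case the position of $(\sigma,T)$ is obtained by playing this round, with the first such $F$ in a fixed order. Otherwise the position is unchanged. The test is terminating because $\tau$ wins.

Let $F_\sigma(\bx)$ be the set of $y$ for which $(\bx,y)$ does not refute $\sigma$. Then $\val(F_\sigma(\bx))\le v$. Otherwise $(\bx,F_\sigma(\bx))$ would be a legal move, and the answer of $\tau$ would be a member of $F_\sigma(\bx)$ that gives a refutation.

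Fix $\eps\in(0,1)$ and put $m=\lfloor(1-\eps)(1+\lambda)n\rfloor$. The learner $B^\sigma_n$ picks $j\in[m]$ uniformly, and puts each other index into $J$ independently with probability $q$. It forms $\bx$ by placing the test point at $j$, labeled examples at $J$, and unlabeled examples elsewhere. By Hoeffding's inequality it has enough examples of both kinds, except with probability $e^{-\Omega(n)}$. It outputs $g_{F_\sigma(\bx)}(J,y_J,j)$.

With an unlimited supply of examples, the tuple $\bx$ with its true labels $y$ has law $\cD^m$ and is independent of $(j,J)$. If $\sigma$ is locked for $\cD$, then $y\in F_\sigma(\bx)$ almost surely. Hence
\[
  R_n(B^\sigma,\cD)\le\frac{v}{m(1-q)}+e^{-\Omega(n)}=\frac{v+o(1)}{(1-\eps)\lambda n}.
\]
Apply Lemma~\ref{lem:lock} and let $\eps\to0$.
\end{proof}

\begin{claim}\label{claim:adversarywins}
If the adversary has a winning strategy in the pool game, then $c_\infty\ge pv$.
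\end{claim}

\begin{proof}
Call a finite set $\Gamma\subseteq\cZ$ \emph{rich} if the adversary has a winning strategy for the subclass of hypotheses that agree with $\Gamma$. The empty set is rich, and rich sets are consistent.

If $\Gamma$ is rich and $x\in\cX$, then $\Gamma\cup\{(x,0)\}$ or $\Gamma\cup\{(x,1)\}$ is rich. To see this, take a winning strategy for $\Gamma$. If it does not also win for $\Gamma\cup\{(x,0)\}$, then it can reach a position at which every remaining hypothesis labels $x$ by $1$. Its continuation from that position wins for $\Gamma\cup\{(x,1)\}$.

\emph{An indifferent tree.} We build a finitely branching tree whose nodes are numbered $1,2,\dots$ in breadth-first order. Node $k$ carries a rich set $\Gamma_k$ and the first move $(\bx_k,F_k)$ of a winning strategy for $\Gamma_k$. It has one child for each member of $F_k$. Set $\Gamma_1=\varnothing$. If $k$ is the child of $i$ corresponding to $y$, then $\Gamma_i$ together with $(\bx_i,y)$ is rich. By the previous paragraph we can extend it to a rich set $\Gamma_k$ that labels every point of $\bx_1,\dots,\bx_{k-1}$.

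\emph{The marginal.} Write $\bx_k=(x_k^1,\dots,x_k^{m_k})$. Choose integers $n_2<n_3<\cdots$ growing so fast that the weights $w_k=pm_k/n_k$ satisfy $\sum_{k\ge2}w_k<1$ and $m_k\delta_k\to0$, where
\[
  \delta_k=n_kw_k^2+n_k\sum_{i>k}w_i .
\]
Let $w_1=1-\sum_{k\ge2}w_k$ and $\mu=\sum_kw_k\Unif(\bx_k)$.

\emph{The target.} Let $A$ be any $0$-learner. For $k\ge2$ and $y\in F_k$, form a random sample $S_k(y)$ of size $n_k$ as follows. Take $N_j$ copies of $(x_k^j,y_j)$, where the $N_j$ are independent Poisson variables of mean $p$. Pad with independent draws from the normalization of $\sum_{i<k}w_i\Unif(\bx_i)$, labeled according to $\Gamma_k$. Then shuffle, and truncate if the sample is too long.

The set $J=\{j:N_j>0\}$ contains each index independently with probability $q$, and the sample depends on $y$ only through $y_J$. So $\E[A_{n_k}(S_k(y),x_k^j)\mid J]$ is an admissible choice of $g(J,y_J,j)$. Since $\val(F_k)>v$, some $y^k\in F_k$ satisfies
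\begin{equation}\label{eq:hardchild}
  \E\sum_{j=1}^{m_k}\bigl|A_{n_k}(S_k(y^k),x_k^j)-y^k_j\bigr|>v .
\end{equation}
Leave the root by any child, and leave each later node $k$ by the child $y^k$. The sets $\Gamma_k$ increase along this branch. Their union is consistent and labels every point of the tree, so it defines a realizable $\cD$ with marginal $\mu$.

For $k\ge2$ on the branch, $\cD^{n_k}$ is within total variation distance $\delta_k$ of the law of $S_k(y^k)$. Indeed, redirecting the draws from later nodes to earlier nodes costs at most $n_k\sum_{i>k}w_i$. Replacing the binomial number of draws from node $k$ by a Poisson number costs at most $n_kw_k^2$, by Le Cam's inequality. Each entry of $\bx_k$ carries weight $p/n_k$, so \eqref{eq:hardchild} gives
\[
  n_kR_{n_k}(A,\cD)\ge p(v-m_k\delta_k)\to pv .
\]
The marginal $\mu$ was chosen before $A$, and the claim follows.
\end{proof}

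\begin{proof}[Proof of Theorem~\ref{thm:marginal} and Theorem~\ref{thm:main}(1)]
If $v>c_\infty/p$, then the adversary has no winning strategy, by Claim~\ref{claim:adversarywins}. Theorem~\ref{thm:GS} and Claim~\ref{claim:learnerwins} give $c_\lambda\le v/\lambda$. Thus $c_\lambda\le c_\infty/(\lambda p)$. The last inequality of Theorem~\ref{thm:marginal} is $\ln(1+x)\ge2x/(2+x)$ at $x=1/\lambda$.

Theorem~\ref{thm:main}(1) for finite $\lambda$ is Lemma~\ref{lem:upper}. It implies $c_0\le e\,c_\lambda\le e(1+\frac1{2\lambda})c_\infty$, and letting $\lambda\to\infty$ gives the remaining case.
\end{proof}

\subsection{Lower Bound}

Fix $d>64$, and put $M=d^2$ and $\Theta=[0,1]^d$.

\subsubsection{Ingredients}

For a map $f:\R^d\to\R^M$ and $\theta\in\Theta$, let $C_\theta=\{(i,f_i(\theta)):i\in[M]\}$. The next lemma is an instance of multijet transversality \citep[see][]{GG73}. We include a direct proof.

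\begin{lemma}\label{lem:generic}
There is a $C^1$ map $f:\R^d\to\R^M$ with the following properties.
\begin{enumerate}
\item[(a)] For each $I\subseteq[M]$ of size $d$, the map $f_I$ is injective and has a Lipschitz inverse.
\item[(b)] For every $s\ge1$ and all distinct $\theta_1,\dots,\theta_s\in\Theta$, we have $|C_{\theta_1}\cup\dots\cup C_{\theta_s}|\ge(M-d)s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the $M\times d$ Vandermonde matrix $(i^{j-1})$, any $d$ rows of which are linearly independent. We take $f=V+g$, where $g$ lies in the Banach space of bounded $C^1$ maps $\R^d\to\R^M$ with bounded derivative. Property (a) holds for all $g$ of small enough norm. It therefore suffices to show that (b) holds for a dense set of $g$.

Given partitions $\Pi_1,\dots,\Pi_M$ of $[s]$, let $W\subseteq(\R^M)^s$ be the subspace of tuples whose $i$-th coordinates are constant on each block of $\Pi_i$, for every $i$. Its dimension is $\sum_i|\Pi_i|$. If (b) fails, then partitioning $[s]$ according to the values $f_i(\theta_a)$ places $(f(\theta_a))_{a\le s}$ in such a subspace of codimension greater than $ds$.

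Fix $s$, such a subspace $W$, and an integer $k\ge1$. Consider the set of $g$ for which $(f(\theta_a))_{a\le s}\notin W$ whenever $\theta_1,\dots,\theta_s\in\Theta$ have pairwise distances at least $1/k$. This set is open, by compactness. There are countably many triples $(s,W,k)$, so by Baire's theorem it remains to show that it is dense.

Let $\chi$ be a smooth compactly supported function that equals $1$ on an open set $O\supseteq\Theta$. Let $\cV$ be the finite-dimensional space of products of $\chi$ with polynomial maps $\R^d\to\R^M$ of degree less than $s$. Members of $\cV$ can take arbitrary values at any $s$ distinct points of $O$. Hence, for any $f=V+g$, the map
\[
  (\theta_1,\dots,\theta_s,\phi)\mapsto\bigl((f+\phi)(\theta_a)\bigr)_{a\le s},
\]
defined for distinct $\theta_a\in O$ and $\phi\in\cV$, is a $C^1$ submersion. The preimage of $W$ is a $C^1$ manifold of dimension $ds+\dim\cV-\operatorname{codim}W<\dim\cV$. Its projection to $\cV$ is therefore Lebesgue null. For any $\phi$ outside this projection, $g+\phi$ belongs to our set, and such $\phi$ can be taken arbitrarily small.
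\end{proof}

Fix such an $f$. A \emph{trace} of a finite set $Z\subseteq[M]\times\R$ is a set of the form $C_\theta\cap Z$. It is \emph{large} if it has more than $d$ points.

\begin{claim}\label{claim:cores}
One can choose, measurably in $Z$, pairwise disjoint \emph{cores} $P^\circ\subseteq P$ with $|P^\circ|=|P|-d$, one for each large trace $P$ of $Z$.
\end{claim}

\begin{proof}
Let $P_1,\dots,P_s$ be distinct large traces. Each $P_a$ is obtained from some $C_{\theta_a}$ by deleting $M-|P_a|$ points. By Lemma~\ref{lem:generic}(b),
\[
  \Bigl|\bigcup_aP_a\Bigr|\ge(M-d)s-\sum_a(M-|P_a|)=\sum_a(|P_a|-d).
\]
Hall's theorem, applied with $|P|-d$ copies of each large trace $P$, gives the cores. For measurability, list $Z$ in lexicographic order. The condition that a given set of positions is a trace is analytic, and we take the first valid choice of cores among finitely many.
\end{proof}

Traces that are not large are given the empty core. To make a single distribution hard at infinitely many sample sizes, we repeat the construction along a tree.

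\begin{definition}
Let $\cX=\bigsqcup_{k\ge1}\Theta^{k-1}\times([M]\times\R)$. A point $(u,z)$ with $u\in\Theta^{k-1}$ has \emph{node} $u$ and \emph{level} $k$. For $\bt=(\theta_1,\theta_2,\dots)\in\Theta^{\mathbb N}$ and a point $(u,z)$ of level $k$, let
\[
  h_{\bt}(u,z)=\mathbf 1\bigl(u=\bt_{<k}\text{ and }z\in C_{\theta_k}\bigr).
\]
The class $\cH_d$ consists of all the functions $h_{\bt}$.
\end{definition}

This parametrization is Borel. A positive point determines all labels at smaller levels, and it forces the label $0$ at all other nodes of its own level. So a shattered set lies at a single node. There, $d$ positive points determine all labels by Lemma~\ref{lem:generic}(a). Hence $\VC(\cH_d)\le d$.

\subsubsection{Proof of Lower Bound}

We first show that $\cH_d$ is hard without unlabeled data.

\begin{lemma}\label{lem:hard}
$c_0(\cH_d)\ge d-4d^{2/3}$.
\end{lemma}

\begin{proof}
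Let $\theta$ be uniform on $\Theta$. Let $\xi$ be independent of $\theta$ and uniform on a bounded interval containing every $f_i(\Theta)$. Take $I\subseteq[M]$ with $|I|<d$, and $i\notin I$. Lipschitz maps between subsets of $\R^d$ preserve null sets, so by Lemma~\ref{lem:generic}(a) the pair $(f_I(\theta),f_i(\theta))$ has a Lebesgue density. Its law is therefore absolutely continuous with respect to the law of $(f_I(\theta),\xi)$. Truncating the Radon--Nikodym derivative gives a number $K>0$ such that, for every measurable $[0,1]$-valued function $g$,
\begin{equation}\label{eq:ac}
  \E\,g(f_I(\theta),f_i(\theta))\le K\,\E\,g(f_I(\theta),\xi)+1/d .
\end{equation}
There are finitely many pairs $(I,i)$, so one $K$ serves for all. Put
\[
  \eta=\frac1{K+1},\qquad s=d-d^{2/3},\qquad w_k=\frac1{(e-1)k!},\qquad n_k=\Bigl\lfloor\frac s{\eta w_k}\Bigr\rfloor .
\]

Define $\cD_{\bt}$ as follows. Draw a level $k$ with probability $w_k$, a uniform index $i\in[M]$, and a fresh copy of $\xi$. With probability $\eta$, output the point $(\bt_{<k},(i,f_i(\theta_k)))$ with label $1$. Otherwise output $(\bt_{<k},(i,\xi))$ with label $0$. The function $h_{\bt}$ has zero loss on $\cD_{\bt}$. We call the level, index, coin and $\xi$ the \emph{seed} of the example. Its law does not depend on $\bt$.

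Let $A$ be a $0$-learner. With $S\sim\cD_{\bt}^{n_k}$ and fresh $i$ and $\xi$, define
\[
  \Lambda_k(\bt)=\E\Bigl[1-A_{n_k}\bigl(S,(\bt_{<k},(i,f_i(\theta_k)))\bigr)+K\,A_{n_k}\bigl(S,(\bt_{<k},(i,\xi))\bigr)\Bigr].
\]
The expression in brackets lies in $[0,K+1]$. Since $1-\eta=K\eta$, the loss at level $k$ alone gives
\begin{equation}\label{eq:levelk}
  R_{n_k}(A,\cD_{\bt})\ge\eta w_k\Lambda_k(\bt).
\end{equation}

Now let $\theta_1,\theta_2,\dots$ be independent and uniform on $\Theta$. Let $I$ be the set of indices of the positive training examples of level $k$. Let $\cE_k$ be the event that no training example has level above $k$, that $|I|<d$, and that $i\notin I$. The first condition fails with probability at most $n_k\sum_{j>k}w_j$, which tends to $0$. The number of positive examples of level $k$ is binomial with mean at most $s$, so Chebyshev's inequality gives $\PP(|I|\ge d)\le d/d^{4/3}$. Finally, $\PP(i\in I,\ |I|<d)\le d/M$. Thus
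\[
  \PP(\cE_k)\ge1-d^{-1/3}-1/d-o(1).
\]

Condition on $\bt_{<k}$, on $i$, and on the training seeds. These determine $\cE_k$ and leave $\theta_k$ uniform. On $\cE_k$, the sample depends on $\theta_k$ only through $f_I(\theta_k)$. So by \eqref{eq:ac}, the conditional expectation of the bracket is at least $1-1/d$. It follows that $\E\Lambda_k\ge1-3d^{-1/3}-o(1)$.

The $\Lambda_k$ are uniformly bounded. By the reverse Fatou lemma, some $\bt$ has $\limsup_k\Lambda_k(\bt)\ge1-3d^{-1/3}$. Since $n_k\eta w_k\to s$, inequality \eqref{eq:levelk} yields
\[
  \limsup_{n\to\infty} nR_n(A,\cD_{\bt})\ge s(1-3d^{-1/3})\ge d-4d^{2/3}.\qedhere
\]
\end{proof}

Next we show that unlabeled data makes the class easier by the full factor $G(\lambda)$.

\begin{lemma}\label{lem:easy}
For $0\le\lambda<\infty$, we have $\bar c_\lambda(\cH_d)\le d/G(\lambda)+2\sqrt d+3$.
\end{lemma}

\begin{proof}
Consider the following rule, whose input is a labeled sample $S$, an unlabeled sample $U$ and a test point $x$. Let $Z$ be the set of \emph{distinct} points in the input, including $x$. At each node, form the traces and cores of the points of $Z$ at that node, as in Claim~\ref{claim:cores}. Then stop at the first step below that produces an output.

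\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item If $x$ occurs in $S$, output its label.
\item If $S$ has no positive example, output $0$. Otherwise let $k$ be the largest level of a positive example, and let $u$ be the node of the first such example.
\item If $x$ has level less than $k$, output the value $h_{\bt}(x)$ shared by all $\bt$ that extend $u$.
\item Output $1$ if there is a large trace $P$ at node $u$ such that $x\in P^\circ$, no point of $P$ is labeled $0$ in $S$, and at least $\sqrt d$ distinct points of $P^\circ$ occur in $S$.
\item Output $0$.
\end{enumerate}
\end{minipage}}
\end{center}

Put $\nu=n-n^{2/3}$. Our learner applies the rule to initial segments $S$ and $U$ of its two samples, whose lengths are independent Poisson variables of means $\nu$ and $\lambda\nu$. It runs out of examples with probability $o(1/n)$, whatever the distribution. So it suffices to bound the expected loss $R$ of the rule on Poisson samples from a realizable $\cD$.

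Let $L$ be the set of points that occur exactly once in $S$. Call $x\in L$ an \emph{error} if the rule mislabels $x$ when that example is moved from $S$ to the role of test point. This move does not change $Z$, and hence does not change the cores. A Poisson variable $N$ of mean $\nu$ satisfies $\nu\PP(N=j)=(j+1)\PP(N=j+1)$. By exchangeability, $\nu R$ is therefore the expected number of leave-one-out mistakes on $S$. Step 1 handles repeated points, so
\begin{equation}\label{eq:loo}
  \nu R=\E[\text{number of errors}].
\end{equation}

Give the points of $U$ their hidden labels, and condition on the set $Z$ together with its labels. Almost surely these agree with some $h_{\bt}$, which we fix. The positive points of $Z$ at level $k$ form a trace $P_k$ at node $\bt_{<k}$. Put $E_k=P_k\setminus P_k^\circ$, so that $|E_k|\le d$.

\emph{Counting errors.} If $S$ has no positive example, there are no errors. Otherwise let $k$ be the largest level of a positive example in $S$. There is at most one point whose removal leaves no positive example at this level. For every other $x\in L$, the rule finds the node $u=\bt_{<k}$, and it is correct unless $x$ is at that node. Errors at node $u$ are of three kinds.
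\begin{itemize}
\item Points of $E_k$. There are at most $|E_k\cap L|$ of these.
\item Points of $P_k^\circ$. Such an error occurs only if fewer than $\sqrt d+1$ points of $P_k^\circ$ occur in $S$. So there are at most $\sqrt d+1$ of these.
\item Negative points. Such an error $x$ is accepted in step 4 through a trace $P\ne P_k$. It is the only negative point of $P$ that occurs in $S$, so different errors use different traces. The core $P^\circ$ contains at least $\sqrt d$ positive points, and these lie in $E_k$ because $P^\circ$ is disjoint from $P_k^\circ$. As the cores are disjoint, there are at most $d/\sqrt d$ such errors.
\end{itemize}
Altogether, the number of errors is at most $|E_k\cap L|+2\sqrt d+2$.

\emph{The exceptional points.} By the independence properties of Poisson sampling, the multiplicities in $S$ of the points of $Z$ are conditionally independent. A labeled point of $\cD$-mass $p/\nu>0$ belongs to $L$ with conditional probability
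\[
  \frac{pe^{-p}}{1-e^{-(1+\lambda)p}}=\frac p{e^p-e^{-\lambda p}}\le\frac1{G(\lambda)} .
\]
A point of mass zero belongs to $L$ with conditional probability $1/(1+\lambda)\le1/G(\lambda)$. Hence the conditional expectation $\beta_k$ of $|E_k\cap L|$ is at most $d/G(\lambda)$, for every fixed $k$.

Let $\alpha_k$ be the conditional probability that $S$ contains a point of $P_k$. By independence, $\alpha_k\ge1-e^{-\beta_k}\ge\beta_k/(1+\beta_k)$. So the conditional expectation of $|E_k\cap L|$ at the largest positive level of $S$ is
\[
  \sum_k\beta_k\prod_{j>k}(1-\alpha_j)
  \le\Bigl(1+\frac d{G(\lambda)}\Bigr)\sum_k\alpha_k\prod_{j>k}(1-\alpha_j)
  \le1+\frac d{G(\lambda)} .
\]
By \eqref{eq:loo}, $\nu R\le d/G(\lambda)+2\sqrt d+3$ for every realizable $\cD$. Since $\nu/n\to1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and Theorem~\ref{thm:pac}]
Lemma~\ref{lem:hard} and Theorem~\ref{thm:main}(1) give the lower bound on $c_\lambda(\cH_d)$, and hence on $\bar c_\lambda(\cH_d)$. For finite $\lambda$, Lemma~\ref{lem:easy} gives the upper bound on both. For $\lambda=\infty$, use $c_\infty\le c_\lambda$ and Claim~\ref{claim:G}. The inequality $\bar c_0\le G(\lambda)\bar c_\lambda$ was proved in Lemma~\ref{lem:upper}.
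\end{proof}

\section{Result for Thresholds}

In this section $\cH$ is the class of thresholds, $0\le\lambda<\infty$, and $\rho=\lambda/(1+\lambda)$. Note that
\[
  \frac1{(1+\lambda)(1-\rho^2)}=\frac{1+\lambda}{1+2\lambda}.
\]
The two lemmas below prove Theorem~\ref{thm:thresholds} for finite $\lambda$. The value of $c_\infty$ then follows from Theorem~\ref{thm:marginal}.

\begin{lemma}
$c_\lambda\le(1+\lambda)/(1+2\lambda)$.
\end{lemma}

\begin{proof}
For $\lambda=0$ this is the one-inclusion bound $\VC(\cH)/(n+1)$ of \citet{HLW94}. Let $\lambda>0$, so that $q=1-\rho$ in Section~\ref{sec:marginal}. After sorting, the consistent labelings of any $m$-tuple belong to the set $F=\{0^t1^{m-t}:0\le t\le m\}$.

To bound $\val(F)$, pad the string with infinitely many zeros on the left and ones on the right. Reveal each new coordinate independently with probability $q$. Predict by the nearest revealed coordinate, averaging in case of a tie.

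Consider the $a$-th coordinate from the cut, on either side. It can incur loss only if it and its $a-1$ nearest neighbors on each side are all hidden. In that case its expected loss is $1/2$, by symmetry. Hence
\[
  \val(F)\le2\sum_{a\ge1}\frac{\rho^{2a-1}}2=\frac{\rho}{1-\rho^2}=:v .
\]
Every legal move in the pool game with this $v$ therefore offers an inconsistent labeling, so the learner wins in one round. Claim~\ref{claim:learnerwins} gives $c_\lambda\le v/\lambda$, as required.
\end{proof}

For the converse we use Ramsey's theorem to make the learner comparison-based, a technique applied to private learning of thresholds by \citet{ALMM19}.

\begin{lemma}
$c_\lambda\ge(1+\lambda)/(1+2\lambda)$.
\end{lemma}

\begin{proof}
Fix $c>c_\lambda$ and $p>0$, choose $A$ as in Claim~\ref{claim:terminates}, and use the notation of Section~\ref{sec:finite}. Since the test \eqref{eq:test} is terminating, some consistent state $\sigma$ is refuted by no $T$ that is jointly consistent with it. Let $Q=Q_\sigma$ have mass $1-r$. The thresholds that agree with $\sigma$ include a nonempty open interval $O$.

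Fix $m$, and put $n=\lceil pm/r\rceil$. A \emph{template} of width $K$ is an input for $A_n$, including labels and a test point, in which every point is either a point of $\sigma$ or one of the symbols $1,\dots,K$. There are finitely many templates of each width. Take an infinite increasing sequence in $O$. Color each increasing $K$-tuple from it by the outputs of $A_n$ on all templates filled with that tuple, rounded down to multiples of $m^{-2}$. Applying the infinite Ramsey theorem for $K=1,\dots,m$ gives points $x_1<\dots<x_m$ on which the color depends only on $K$.

Let $t$ be uniform on $\{0,\dots,m\}$, and let $T=((x_j,\mathbf 1(j>t)))_{j\le m}$. Draw a plan and a uniform test slot, independently of each other and of $t$. Let $\ell$ be the resulting loss of $A_n$. The sequence $T$ is jointly consistent with $\sigma$, so it does not refute $\sigma$. Hence $nr\,\E\ell\le c$, and so
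\begin{equation}\label{eq:thr}
  m\,\E\ell\le c/p .
\end{equation}

Let $K$ be the number of slots that are drawn or tested. Replace each of these slots by its rank among them, and let $\omega$ denote the resulting ranked plan and test rank. Given $\omega$, the slots in use form a uniform $K$-subset of $[m]$. So the number $t'$ of them that are at most $t$ is uniform on $\{0,\dots,K\}$. Call a rank \emph{labeled} if it receives a labeled draw. By the choice of the $x_j$, the rounded prediction is a function of $\omega$ and of the labels of the labeled ranks.

Let $\cE$ be the event that the test rank $i$ is not labeled. On $\cE$, let $a$ and $b$ be its distances to the nearest labeled ranks on the left and on the right, where $0$ and $K+1$ count as labeled. The values $t'=i-a,\dots,i+b-1$ all produce the same rounded prediction. Of these, $a$ give the test point label $1$, and $b$ give it label $0$. Therefore
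\[
  \E\ell\ge\E\Bigl[\mathbf 1_{\cE}\,\frac{\min\{a,b\}}{K+1}\Bigr]-\frac1{m^2}.
\]

Let $K'$ be the number of labeled ranks in $[K]$. As $m\to\infty$, we have $\PP(\cE)\to e^{-p}$. By McDiarmid's inequality, $K/m\to\kappa$ and $K'/m\to1-e^{-p}$ in probability. Given $\cE$, $K$ and $K'$, the test rank and the labeled ranks are uniformly arranged in $[K]$. So for each fixed integer $s\ge0$,
\[
  \PP(\min\{a,b\}>s\mid\cE)\to\rho_p^{2s},\qquad\text{where }\rho_p=1-\frac{1-e^{-p}}\kappa
\]
and $0^0=1$. Summing over $s$, using Fatou's lemma and \eqref{eq:thr}, gives
\[
  c\ge\frac{pe^{-p}}{\kappa\,(1-\rho_p^2)} .
\]
As $p\to0$, we have $p/\kappa\to1/(1+\lambda)$ and $\rho_p\to\rho$. Since $c>c_\lambda$ was arbitrary, the lemma follows.
\end{proof}

\section{Directions for Future Work}

Our extremal classes use a continuum of points. On countable domains, the supremum of $c_0/c_\infty$ lies between $2$ and $e$, because the proof of Theorem~\ref{thm:thresholds} applies unchanged to thresholds on $\mathbb Q$. We do not know its value.

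Theorem~\ref{thm:main} compares $\lambda n$ unlabeled examples with none. One could also compare two positive amounts. For instance, Theorems~\ref{thm:marginal} and~\ref{thm:thresholds} place the supremum of $c_\lambda/c_\infty$ between $1+\frac1{2\lambda+1}$ and $1+\frac1{2\lambda}$, which leaves the second-order term open.

Finally, it would be useful to compute $c_\lambda$ for half-spaces in $\R^d$, and to know whether any familiar geometric class gains more from unlabeled data than thresholds do.

\end{document}
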